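# The Price of Optimism in Non-linear Ridge Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a ridge bandit every point of the confidence set has the same upper confidence bound, so the UCB algorithm is determined by its tie-breaking rule. A badly chosen rule is known to make the burn-in period much longer than necessary. We ask how well the *best* rule performs, and answer with a lower bound for all rules and a rule that attains it. For increasing links with a regular derivative, the optimal cost is given by a variational formula. For the link $|x|^p$ and the standard confidence radius, the cost is $d^2$, $d^{1+2p/3}$ and $d^{p+(p-1)/(2p-1)}$ for $p\in[1,3/2]$, $[3/2,2]$ and $[2,\infty)$ respectively, up to logarithmic factors. Thus optimism can attain the minimax burn-in cost exactly when $p\le 3/2$. In phase retrieval the best rule needs $d^{7/3}$ rounds, compared with $d^2$ without optimism and at least $d^{5/2}$ for Thompson sampling.

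## 1 Introduction

An optimistic learner keeps a set of models that fit the data and acts as if the most favorable one were true. When all models promise the same optimal reward, this principle only requires each action to be optimal for *some* plausible model. This paper determines what that requirement costs in ridge bandits.

We use the model of Rajaraman, Han, Jiao and Ramchandran [RHJR23]. At time $t$ the learner picks $a_t$ in the unit ball $\mathbb B^d$ and observes $r_t=f(\langle\theta^\star,a_t\rangle)+z_t$. The link $f$ is known, $\theta^\star\in\mathbb S^{d-1}$ is unknown, and the $z_t$ are independent standard normals. Let $\widehat\theta_t\in\mathbb S^{d-1}$ be a least squares estimate from the first $t-1$ rounds, and put

$$\mathbb C_t=\Big\{\theta\in\mathbb S^{d-1}:\sum_{s<t}\big(f(\langle\theta,a_s\rangle)-f(\langle\widehat\theta_t,a_s\rangle)\big)^2\le\beta\Big\}.$$

The standard radius $\beta$ is $d$ up to logarithmic factors. Eluder-UCB [RVR13] plays a maximizer of $a\mapsto\max_{\theta\in\mathbb C_t}f(\langle\theta,a\rangle)$. For the links considered below, the set of maximizers is exactly $\mathbb C_t$.

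**Definition 1 (Optimistic burn-in cost).** A learner is *optimistic* if $a_t\in\mathbb C_t$ for all $t$. Its choice within $\mathbb C_t$ may be randomized and may depend on the whole history. Let $T^\star_{\rm OFU}(f,d,\beta)$ be the least $T$ for which some optimistic learner satisfies

$$\mathbb P_{\theta^\star}\big(|\langle\theta^\star,a_T\rangle|\ge1/2\big)\ge3/4\qquad\text{for all }\theta^\star\in\mathbb S^{d-1}.$$

Let $T^\star(f,d)$ be the same quantity for unrestricted learners.

By [RHJR23, Theorem 4], there *exists* a tie-breaking rule that needs about $d^{p+1}$ rounds for $f(x)=|x|^p$. That rule plays nearly orthogonal actions and ignores the rewards. This leaves open whether optimism or the tie-breaking is at fault. We show that each is responsible for a polynomial factor. At the standard radius, ignoring logarithms, the costs are as follows.

| Learner | $p=2$ | $p=3$ | $p\ge2$ |
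|---|---|---|---|
| Unrestricted [RHJR23] | $d^2$ | $d^3$ | $d^p$ |
| **Best tie-breaking (Corollary 1)** | $d^{7/3}$ | $d^{17/5}$ | $d^{p+\frac{p-1}{2p-1}}$ |
| **Thompson sampling (Theorem 2)** | $\ge d^{5/2}$ | $\ge d^{7/2}$ | $\ge d^{p+1/2}$ |
| Worst tie-breaking [RHJR23] | $\ge d^3$ | $\ge d^4$ | $\ge d^{p+1}$ |

Our contributions are:

- a lower bound, pointwise in $f$ and $\beta$, that holds for every tie-breaking rule;
- a matching rule, which explores along entire subspheres contained in $\mathbb C_t$;
- a sharp bound of $\sqrt d$ on the price of optimism over regular links;
- a proof that Thompson sampling can be polynomially slower than the best rule.

**Notation.** Write $\ell=\log d$, and let $\pi$ be the uniform distribution on $\mathbb S^{d-1}$. Constants $c,C>0$ depend only on the constant $K$ in Assumption 1 and may change from line to line. The constant $B=B(K)$ is chosen last and is sufficiently large. Throughout, $d$ is large in terms of these constants. The symbols $\lesssim,\gtrsim,\asymp$ hide constants and powers of $\ell$ depending only on $K$. We set

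$$\Delta_s(\theta)=f(\langle\theta,a_s\rangle)-f(\langle\theta^\star,a_s\rangle),\qquad L_t(\theta)=\sum_{s\le t}\Delta_s(\theta)^2 .$$

### 1.1 Bounds on the optimistic burn-in cost

**Assumption 1 (Regular links).** The link $f:[-1,1]\to[-1,1]$ is absolutely continuous, with $f(0)=0$ and $f(1)=1$. In addition:

1. either $f$ is increasing, or $f$ is even and increasing on $[0,1]$;
2. for some $K\ge2$ and some continuous nondecreasing $\phi:(0,\infty)\to(0,\infty)$ with $\phi(2x)\le K\phi(x)$, we have $\phi(|x|)/K\le|f'(x)|\le K\phi(|x|)$ almost everywhere.

This assumption is in force throughout, and $f$ may depend on $d$. It implies that $c\le\phi(1)\le C$, that $f$ is $C$-Lipschitz, and that $\phi(Qx)\le CQ^C\phi(x)$ for $Q\ge1$.

Define two smoothed slopes,

$$h_1(y)=\phi(y+d^{-1/2}),\qquad h_2(y)=\frac{y}{y+d^{-1/2}}\,h_1(y).$$

Both are nondecreasing on $[0,\infty)$ and satisfy $h_i(2y)\le2Kh_i(y)$. The second accounts for the cancellation that occurs near zero when $f$ is even.

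**Definition 2 (Affordable tilt).** For $i\in\{1,2\}$ and $x\in(0,1]$, let $\lambda_i(x;\beta)$ be the largest $\lambda\in[x,1]$ such that either $\lambda=x$ or

$$dx\,\lambda^2\phi(\lambda^2)\le\sqrt\beta\;h_i(\lambda x).\tag{1}$$

With the convention $\lambda_i(x;\infty)=1$, set

$$N_i(\beta)=\sup_{0<x\le1}\frac{d^2x^2}{h_i\big(x\,\lambda_i(x;\beta)\big)^2}.$$

**Theorem 1.** *Let $\beta\ge Bd\ell$. If $f$ is increasing, then*

$$N_1(\beta\ell^{B})\lesssim T^\star_{\rm OFU}(f,d,\beta)\lesssim N_1(\beta\ell^{-B}).$$

*If $f$ is even, the same holds with $N_2$ in the upper bound.*

The formula has a simple informal reading. Suppose the learner knows a direction $v$ with $\langle v,\theta^\star\rangle\approx x$, and plays $\lambda v$ plus a random orthogonal component. Doubling $x$ then takes about $n=d^2x^2/h_i(\lambda x)^2$ rounds, so a large tilt $\lambda$ is desirable.

However, each action must also be a credible *parameter*. Two such actions have inner product about $\lambda^2$, whereas each has inner product about $\lambda x$ with $\theta^\star$. If $\lambda=x$, these agree. If $\lambda\gg x$, a new action mispredicts each earlier reward by about $\lambda^2\phi(\lambda^2)$. Condition (1) says that $n$ such squared errors fit within $\beta$.

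**Corollary 1 (Power links).** *Let $\phi(x)=x^{p-1}$ with $p\ge1$, and let $f$ be increasing or even. For $\beta\ge Bd\ell$ and $\rho=\max\{1,d^{\max\{p,2\}}/\beta\}$,*

$$T^\star_{\rm OFU}(f,d,\beta)\asymp M:=\begin{cases}d^2,&1\le p\le3/2,\\ d^2\rho^{(2p-3)/3},&3/2\le p\le2,\\ d^p\rho^{1/(2p-1)},&p\ge2.\end{cases}$$

Taking $\beta\asymp d$ gives the exponents in the abstract. For $p>3/2$, enlarging the confidence set speeds up the best rule. The unrestricted cost $d^{\max\{p,2\}}$ is recovered only when the radius is itself of that order.

**Corollary 2 (Largest possible price).** *For every regular link and every $\beta\ge Bd\ell$, we have $T^\star_{\rm OFU}(f,d,\beta)\lesssim\sqrt d\;T^\star(f,d)$. No exponent smaller than $1/2$ works for all regular links.*

Theorem 1 is proved in Sections 2 and 3, and the corollaries in Appendix B.

### 1.2 Suboptimality of Thompson sampling

Let $\theta^\star\sim\pi$. Thompson sampling draws $a_t$ from the posterior, so $\mathbb P(a_t\notin\mathbb C_t)=\mathbb P(\theta^\star\notin\mathbb C_t)$. With high probability it is therefore a tie-breaking rule, and a natural candidate for the best one.

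**Theorem 2.** *Let $\theta^\star\sim\pi$ and $T\le\ell^{-B}d^{3/2}/\phi(d^{-1/2})^2$. With probability $1-o(1)$, Thompson sampling satisfies $\max_{t\le T}|\langle\theta^\star,a_t\rangle|\le C\sqrt{\ell/d}$.*

For power links this threshold is $d^{p+1/2}$ up to logarithms. It exceeds the cost in Corollary 1 by a polynomial factor for every $p>3/2$.

### 1.3 Related work

**Ridge bandits.** Lattimore and Hao [LH21] and Huang et al. [HHK+21] showed that adaptive exploration accelerates learning for power links. The burn-in cost for general links was introduced in [RHJR23], and Rajaraman and Han [RH26] attained its upper bound for convex links by stochastic gradient descent. None of these algorithms is constrained to a confidence set. Our rule borrows the accumulation of orthogonal directions from [LH21, RHJR23], and the gradient estimate from [FKM05, HHK+21].

**Limits of optimism.** Optimism can miss instance-optimal rates in linear bandits [LS17], and fails in specially constructed noiseless non-linear problems [DYM21, HHK+21]. The closest result to ours is [RHJR23, Theorem 4], discussed above. Lattimore and Hao ask whether optimism can be made to work in phase retrieval. Section 4.1 gives a negative answer for least squares confidence sets of the standard radius. We know of no earlier determination of the cost under the best tie-breaking rule.

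**Lower bound techniques.** As in [RHJR23], we control the likelihood only until the learner first makes progress. Their argument measures information through the values of $f$, while we need its increments. For this we use a prior-mass bound for Gaussian mixtures, a device familiar from Bayesian nonparametrics [vdVvZ08]. Lemma 1 is a double-counting argument in the style of the Plotkin bound.

## 2 Lower bounds for optimistic learners

Set $\bar T=\lceil d^3/\phi(d^{-1/2})^2\rceil$, so that $c\ell\le\log\bar T\le C\ell$. By Lemma 7, all burn-in horizons below are at most $\bar T$. By Lemma 6, if $\beta\ge Bd\ell$, then with probability at least $1-\bar T^{-2}$, for all $t\le\bar T$,

$$L_{t-1}(\widehat\theta_t)\le Cd\ell,\qquad\{\theta\in\mathbb S^{d-1}:L_{t-1}(\theta)\le\beta/4\}\subseteq\mathbb C_t\subseteq\{\theta:L_{t-1}(\theta)\le4\beta\}.\tag{2}$$

**Theorem 3.** *Let $\beta\ge Bd\ell$, $x_0\in(0,1]$, $\lambda=\lambda_1(x_0;\beta\ell^B)$ and $T\le\ell^{-B}d^2x_0^2/h_1(\lambda x_0)^2$. If $\theta^\star\sim\pi$ and $a_t\in\mathbb C_t$ for all $t<T$, then with probability $1-o(1)$,*

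$$\max_{t\le T}|\langle\theta^\star,a_t\rangle|\le x_0/8+2\ell/\sqrt d .$$

*If $\lambda$ is replaced by $1$, the conclusion holds for every learner.*

Optimizing over $x_0$ gives the lower bound in Theorem 1. Since $a_T$ is unrestricted, the bound covers any estimator computed from optimistically collected data. The last assertion gives the benchmark

$$T^\star(f,d)\gtrsim N_1(\infty),\tag{3}$$

which has the derivative form conjectured in [RHJR23, Section 4.4].

### 2.1 Few optimistic actions can share a direction

**Lemma 1.** *Let $\beta\ge1$, and let $a_1,\dots,a_t$ be unit vectors with $L_{s-1}(a_s)\le4\beta$ for all $s\le t$. For a unit vector $v$ and $\alpha\in(0,1]$, let $S$ be the set of $s\le t$ with $\langle a_s,v\rangle\ge\alpha$ and $|\langle a_s,\theta^\star\rangle|\le\alpha^2/4$. Then $|S|\le C\beta/(\alpha^2\phi(\alpha^2))^2$.*

*Proof.* Let $n=|S|$. Since $\|\sum_{s\in S}a_s\|\ge n\alpha$, the inner products $\langle a_s,a_{s'}\rangle$ over pairs $s<s'$ in $S$ sum to at least $(n^2\alpha^2-n)/2$. Those that are at least $\alpha^2/2$ therefore sum to at least $n^2\alpha^2/4-n/2$.

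For such a pair, with inner product $z$, we have $\Delta_s(a_{s'})\ge f(z)-f(z/2)\ge cz\phi(z)$. Hence $\Delta_s(a_{s'})^2\ge cz\,\alpha^2\phi(\alpha^2)^2$. Summing over these pairs gives

$$4\beta n\ge c\,\alpha^2\phi(\alpha^2)^2\,(n^2\alpha^2/4-n/2).$$

The claim follows because $\alpha^2\phi(\alpha^2)^2\le C\beta$. ∎

### 2.2 A change of measure to a wider prior

Let $\eta=\sqrt{2\log(4\bar T)/d}$, and consider the symmetric convex sets

$$\mathcal P_t=\{w\in\mathbb R^d:|\langle a_s,w\rangle|\le\eta\text{ for all }s\le t\}.$$

For $t\le\bar T$, a union bound shows that $\mathcal P_t$ has mass at least $1/2$ under both $\pi$ and $\mathcal N(0,I/d)$. We measure the learner's progress by $D_t=\operatorname{dist}(\theta^\star,\mathcal P_t)$.

Extend $f$ continuously to $\mathbb R$ by constants, and let

$$\omega(y)=\sup\{|f(z)-f(z')|:\ |z|,|z'|\le y+4\eta,\ |z-z'|\le5\eta\}.$$

Since $\omega(y)\le5K\eta\,\phi(y+4\eta)$,

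$$\omega(y)^2\le\ell^Ch_1(y)^2/d.\tag{4}$$

Fix $x>0$. Call time $t$ *quiet* if every decomposition $\theta^\star=u+w$ with $\|u\|\le x$ and $w\in\mathcal P_t$ satisfies

$$\sum_{s\le t}\omega(|\langle a_s,u\rangle|)^2\le dx^2/16.\tag{5}$$

**Lemma 2.** *For $\theta^\star\sim\pi$, $T\le\bar T$ and any learner,*

$$\mathbb P\big(D_T>x\text{ and all }t<T\text{ are quiet}\big)\le3Te^{-dx^2/16}.$$

*Proof.* Since $D_0=0$, it suffices to bound the probability of $E_t=\{t\text{ is quiet},\ D_t\le x<D_{t+1}\}$ for $0\le t<T$. Let $\nu=\mathcal N(0,16I/d)$ and

$$Z^\pm=\int\exp\Big(\pm\sum_{s\le t}z_s\Delta_s(\theta)-\tfrac12L_t(\theta)\Big)\nu(\mathrm d\theta).$$

Both variables have mean one.

On $E_t$, choose a decomposition $\theta^\star=u+w$ as above. By (5), $L_t(\theta)\le dx^2/16$ for all $\theta\in u+4\mathcal P_t$. Averaging the Gaussian density at the points $u\pm w'$, for $w'\in4\mathcal P_t$, gives

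$$\nu(u+4\mathcal P_t)\ge e^{-d\|u\|^2/32}\,\nu(4\mathcal P_t)\ge\tfrac12e^{-dx^2/32}.$$

By Cauchy–Schwarz, on $E_t$ we therefore have

$$\sqrt{Z^+Z^-}\ge\int e^{-L_t/2}\,\mathrm d\nu\ge\tfrac12e^{-dx^2/16}.$$

Now $Z^+$ is the likelihood ratio of the experiment in which the first $t$ rewards are generated by an independent $\theta\sim\nu$. In that experiment $\theta^\star$ is independent of $\mathcal P_{t+1}$. Lévy's inequality states that the $x$-neighborhood of a set of $\pi$-measure at least $1/2$ has measure at least $1-2e^{-dx^2/4}$. Hence $\mathbb E[Z^+\mathbf 1\{D_{t+1}>x\}]\le2e^{-dx^2/4}$.

A second application of Cauchy–Schwarz yields

$$\mathbb P(E_t)\le2e^{dx^2/16}\sqrt{\mathbb E[Z^+\mathbf 1\{D_{t+1}>x\}]\;\mathbb E[Z^-]}\le3e^{-dx^2/16}.\qquad∎$$

### 2.3 Proof of Theorem 3

Take $x=\max\{x_0/8,\ell/\sqrt d\}$. The bound in Lemma 2 is then $o(1)$, and $D_T\le x$ implies $|\langle\theta^\star,a_t\rangle|\le x+\eta$ for all $t\le T$. It remains to show that every $t<T$ is quiet on the event (2). We bound the sum in (5) by $\ell^{C-B}dx_0^2$, which suffices for large $B$.

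The sum is always at most $T\omega(x)^2$. By (4), this is enough if $x=\ell/\sqrt d$ or if $\lambda=1$. These cases do not use optimism, which proves the last assertion of the theorem.

Now let $x=x_0/8$. Write $u=\|u\|v$ with $v$ a unit vector, and put $\alpha_0=16\lambda+\sqrt{8\eta}$. Rounds with $|\langle a_s,v\rangle|<\alpha_0$ have

$$|\langle a_s,u\rangle|\le16\lambda x+2x^2+\eta\le3\lambda x_0+\eta .$$

By (4) they contribute at most $T\ell^Ch_1(\lambda x_0)^2/d\le\ell^{C-B}dx_0^2$.

Split the other rounds into $O(\ell)$ classes of the form $\pm\langle a_s,v\rangle\in[\alpha,2\alpha)$, where $\alpha=2^k\alpha_0\le1$ and $k\ge0$. In such a class, $|\langle a_s,\theta^\star\rangle|\le2\alpha x+\eta\le\alpha^2/4$, so Lemma 1 applies. Since $\alpha>\lambda$, the tilt $\alpha$ violates (1) at $(x_0,\beta\ell^B)$. The class therefore has size at most

$$\frac{C\beta}{(\alpha^2\phi(\alpha^2))^2}\le\frac{C\ell^{-B}d^2x_0^2}{h_1(\alpha x_0)^2}.$$

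Each of its rounds contributes at most $\omega(2\alpha x)^2\le\ell^Ch_1(\alpha x_0)^2/d$. Summing over the classes completes the proof. ∎

## 3 Algorithm design

The difficulty is that each action must explain *all* earlier rewards. Our rule builds orthonormal directions $v_1,v_2,\dots$ in epochs. Let $V_j=\operatorname{span}(v_1,\dots,v_j)$, with $V_0=\{0\}$, and let $\Pi_j$ be the projection onto $V_j$. For a *center* $m\in V_j$, define the *slice*

$$\mathcal S_j(m)=\big\{m+\sqrt{1-\|m\|^2}\,u:\ u\in\mathbb S^{d-1}\cap V_j^\perp\big\}.$$

We will see that the slice through $\Pi_j\theta^\star$ remains plausible until the data suffice to locate $\theta^\star$. Moving its center along the newest direction $v_j$ does not change its inner product with any earlier center, so only the current epoch pays for the tilt. The learner does not need to know $\Pi_j\theta^\star$, because it can search $\mathbb C_t$ for a suitable slice.

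### 3.1 The tie-breaking rule

In this section $h,\lambda,N$ carry the index $1$ if $f$ is increasing and $2$ if $f$ is even. Put $\Lambda=\ell^{B/2}$, $\beta'=\beta/\Lambda^2$ and $x_j=2^{j-1}/(\ell\sqrt d)$. Let $J=\max\{j:x_j\le1\}$, so $J\le\ell$. For $1\le j\le J$ set

$$\alpha_j=\lambda(x_j;\beta'),\qquad n_j=\big\lceil\Lambda d^2x_j^2/h(\alpha_jx_j)^2\big\rceil.$$

Set $n_0=\lceil\Lambda d/h_1(0)^2\rceil$ for increasing $f$, and $n_0=0$ for even $f$.

A center $m\in V_j$ is *admissible* at time $t$ of epoch $j$ if

$$\|m\|\le\tfrac12,\qquad\mathcal S_j(m)\subseteq\mathbb C_t,\qquad\langle m,v_i\rangle\ge0\ \ (i\le j),\qquad\langle m,v_j\rangle\ge\alpha_j/4 .$$

The last two conditions are void for $j=0$. The admissible centers form a compact set.

> **Algorithm 1: Optimistic slice search**
>
> For epochs $j=0,\dots,J$:
>
> 1. Repeat the following at most $n_j$ times, stopping early if no center is admissible. Choose an admissible $m_t$ minimizing $\langle m,v_j\rangle$ (for $j=0$, take $m_t=0$). Draw $u_t$ uniformly from $\mathbb S^{d-1}\cap V_j^\perp$ and play $a_t=m_t+\sqrt{1-\|m_t\|^2}\,u_t$.
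> 2. For $1\le i\le j$ and integers $0\le k\le3\ell$, form the group $G_{i,k}=\{t\text{ in epoch }j:\langle m_t,v_i\rangle\ge2^{-k}\}$. For $j=0$, the whole epoch is one group. Summing over the non-empty groups, set $g_j=\sum_G|G|^{-1/2}\sum_{t\in G}r_tu_t$.
> 3. Draw $\xi_j$ uniformly from $\mathbb S^{d-1}\cap V_j^\perp$ and set $v_{j+1}=(g_j+\ell^4\xi_j)/\|g_j+\ell^4\xi_j\|$.
>
> After the last epoch, play $a_t=\widehat\theta_t$.

The rule is optimistic by construction. The groups prevent a few informative rounds from being diluted by many uninformative ones. The added noise $\xi_j$ keeps most of $\theta^\star$ outside $V_{j+1}$.

**Theorem 4.** *Let $\beta\ge Bd\ell$ and $T=1+\sum_jn_j$, so that $T\lesssim N(\beta\ell^{-B})$. For every $\theta^\star$, with probability $1-O(1/\ell)$, Algorithm 1 satisfies $\langle\theta^\star,a_T\rangle\ge0.99$ if $f$ is increasing, and $|\langle\theta^\star,a_T\rangle|\ge0.99$ if $f$ is even.*

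The bound on $T$ follows from the definition of $N$, taking $x=d^{-1/2}$ to bound $n_0$. The rest of the proof uses two lemmas, proved in Appendix C. Let $\mathbb E_t$ denote expectation over $(u_t,z_t)$ given the past, and put

$$y_t=\langle m_t,\theta^\star\rangle,\qquad\bar L_t(\theta)=\sum_{s\le t}\mathbb E_s\Delta_s(\theta)^2.$$

**Lemma 3 (One round).** *Let $t$ be a round of epoch $j$, and suppose $\|\Pi_j\theta^\star\|\le1/\ell$. Let $\theta\in\mathbb S^{d-1}$ and $b_t=\langle m_t,\theta-\theta^\star\rangle$.*

*(a) $\mathbb E_t\Delta_t(\theta)^2\le C\,h_1(|y_t|+|b_t|)^2\,(b_t^2+1/d)$.*

*(b) If $\langle\theta,\theta^\star\rangle\le0.99$ (for even $f$, if $|\langle\theta,\theta^\star\rangle|\le0.99$), then $\mathbb E_t\Delta_t(\theta)^2\ge c\,h_1(|y_t|)^2/d$.*

*(c) $\mathbb E_t[r_tu_t]=\psi_te_j$, where $e_j$ is the unit vector along $\theta^\star-\Pi_j\theta^\star$ and $|\psi_t|\le Ch_1(|y_t|)/d$. If $y_t\ge0$, then $\psi_t\ge c\,h(y_t)/d$.*

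**Lemma 4 (Concentration).** *With probability $1-O(1/d)$, the following hold.*

*(a) For all rounds $t$ of all epochs and all $\theta\in\mathbb S^{d-1}$, we have $L_t(\theta)\le2\bar L_t(\theta)+Cd\ell$ and $\bar L_t(\theta)\le2L_t(\theta)+Cd\ell$.*

*(b) For every epoch $j$, the vector $\zeta_j=\sum_G|G|^{-1/2}\sum_{t\in G}(r_tu_t-\mathbb E_t[r_tu_t])$ satisfies $\|\zeta_j\|\le C\ell^3$ and $|\langle\zeta_j,\theta^\star\rangle|\le C\ell^3/\sqrt d$. Also $|\langle\xi_j,\theta^\star\rangle|\le\ell/\sqrt d$.*

### 3.2 Progress in each epoch

Write $\gamma_i=\langle v_i,\theta^\star\rangle$. If $f$ is even, then $v_1=\xi_0$, so $|\gamma_1|\ge x_1$ with probability $1-O(1/\ell)$. Replacing $\theta^\star$ by $-\theta^\star$ changes neither the rewards nor the events above, so in this case we may assume $\gamma_1\ge x_1$. From now on we work on this event and on those of (2) and Lemma 4.

The information collected so far is measured by

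$$W_t=\sum_{s\le t}h_1(|y_s|)^2 .$$

Let $A=A(K)$ be a constant, fixed in Section 3.3 before $B$ is chosen.

**Lemma 5.** *Let $0\le j\le J+1$, and suppose that $W<Ad^2\ell$ at the end of each of the epochs $0,\dots,j-1$. Then $\|\Pi_j\theta^\star\|\le1/\ell$, and $\gamma_i\ge x_i$ for $1\le i\le j$.*

*Proof.* The case $j=0$ is trivial. Assume the conclusion for $j$, and that $W<Ad^2\ell$ at the end of epoch $j$. Lemma 3 then applies to all rounds so far, and all $y_t$ are non-negative.

*Step 1: the projection stays small.* Write $g_j=\Psi_je_j+\zeta_j$, where $\Psi_j=\sum_G|G|^{-1/2}\sum_{t\in G}\psi_t\ge0$. Each epoch has at most $4\ell^2$ groups. Lemma 3(c) and Cauchy–Schwarz give

$$\sum_{i\le j}\Psi_i^2\le C\ell^4W/d^2\le CA\ell^5.$$

Thus $\|g_i+\ell^4\xi_i\|\in[\ell^4/2,2\ell^4]$ for $i\le j$, and Lemma 4(b) gives

$$\frac{\Psi_i}{4\ell^4}-\frac{C\ell}{\sqrt d}\le\gamma_{i+1}\le\frac{2\Psi_i}{\ell^4}+\frac{C\ell}{\sqrt d}.\tag{6}$$

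Consequently $\|\Pi_{j+1}\theta^\star\|^2\le CA\ell^{-3}+C\ell^3/d\le\ell^{-2}$.

*Step 2: the epoch collects enough information.* We claim that epoch $0$ does not stop early, and that for $j\ge1$,

$$\sum_{t\text{ in epoch }j}h(y_t)^2\ge c\Lambda d^2x_j^2.\tag{7}$$

If epoch $j\ge1$ has full length, (7) follows from $y_t\ge\alpha_jx_j/4$. Suppose instead that epoch $j$ stops early. Consider the center

$$m^\circ=\Pi_j\theta^\star+(\alpha_j/4-\gamma_j)_+\,v_j,$$

with $m^\circ=0$ if $j=0$. It meets every admissibility condition except possibly the inclusion in $\mathbb C_t$. Let $t$ be the first time in the epoch at which this inclusion fails. By (2) and Lemma 4(a), some $\theta\in\mathcal S_j(m^\circ)$ has

$$\bar L_{t-1}(\theta)\ge\beta/8-Cd\ell\ge\beta/16.\tag{8}$$

For this $\theta$ and $s<t$, we have $b_s=0$ if $j=0$, and otherwise

$$b_s=(\alpha_j/4-\gamma_j)_+\langle m_s,v_j\rangle.$$

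This vanishes in earlier epochs. It vanishes throughout if $\gamma_j\ge\alpha_j/4$. In the remaining case, $m^\circ$ was admissible in epoch $j$ before time $t$, so minimality forces $\langle m_s,v_j\rangle=\alpha_j/4$ there. Hence $|b_s|\le\alpha_j^2$.

If all $|b_s|\le d^{-1/2}$, Lemma 3(a) gives $\bar L_{t-1}(\theta)\le CW/d\le CAd\ell$. This contradicts (8) for large $B$. Therefore $j\ge1$, $\alpha_j^2>d^{-1/2}$ and $\alpha_j>4\gamma_j>x_j$.

In particular $\alpha_j$ satisfies (1) at $(x_j,\beta')$. Using also $h(\alpha_jx_j)\le K\phi(\alpha_j^2)$, we obtain

$$n_j\alpha_j^4\phi(\alpha_j^2)^2\le\beta/\Lambda+C,\qquad d^2x_j^2\alpha_j^4\le C\beta/\Lambda^2.\tag{9}$$

For $s<t$ in epoch $j$, apply Lemma 3(a) separately when $y_s\le\alpha_j^2$ and when $y_s>\alpha_j^2$. In the second case $h_1(y_s)\le2h(y_s)$. In both cases,

$$\mathbb E_s\Delta_s(\theta)^2\le C\alpha_j^4\big(\phi(\alpha_j^2)^2+h(y_s)^2\big).$$

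Combining this with (8) and the first part of (9),

$$\frac\beta{16}\le CAd\ell+\frac{C\beta}\Lambda+C\alpha_j^4\sum_{s\text{ in epoch }j}h(y_s)^2 .$$

The sum is thus at least $c\beta/\alpha_j^4$. The second part of (9) now gives (7).

*Step 3: the correlation doubles.* Let $j\ge1$. The terms of $y_t=\sum_{i\le j}\langle m_t,v_i\rangle\gamma_i$ are non-negative, and $y_t\ge x_1^2/4$. If $i$ indexes the largest term, then $\langle m_t,v_i\rangle\ge y_t/\ell\ge d^{-2}$. Hence there is $k\le3\ell$ with $t\in G_{i,k}$ and $y_t\le2\ell\,2^{-k}\gamma_i$. It follows that

$$\sum_{t\text{ in epoch }j}h(y_t)^2\le\ell^C\max_{i,k}|G_{i,k}|\,h(2^{-k}\gamma_i)^2 .$$

Every $s\in G_{i,k}$ has $y_s\ge2^{-k}\gamma_i$. Lemma 3(c) and (7) therefore give $\Psi_j\ge\ell^{-C}\sqrt\Lambda\,x_j\ge\ell^7x_j$ for large $B$. By (6), $\gamma_{j+1}\ge2x_j=x_{j+1}$.

For $j=0$ and increasing $f$, we have $\Psi_0\ge c\sqrt{n_0}\,h_1(0)/d\ge c\sqrt{\Lambda/d}$, so (6) gives $\gamma_1\ge x_1$. For even $f$ this was arranged above. ∎

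### 3.3 Proof of Theorem 4

If $W$ stayed below $Ad^2\ell$ through all epochs, Lemma 5 would give $\gamma_{J+1}\ge x_{J+1}>1$, which is impossible. So there is a first round $\tau<T$ with $W_\tau\ge Ad^2\ell$. By Lemma 5, Lemma 3 applies to all rounds up to $\tau$.

Suppose the conclusion of the theorem fails for $a_T=\widehat\theta_T$. Then Lemma 3(b), Lemma 4(a) and (2) give

$$cAd\ell\le\bar L_\tau(\widehat\theta_T)\le2L_{T-1}(\widehat\theta_T)+Cd\ell\le Cd\ell .$$

These constants do not depend on $A$, so a large $A$ gives a contradiction. ∎

## 4 Additional discussions

### 4.1 Regret

Consider a power link and a horizon $T$, with $\beta=Bd\log(dT)$. Let $M$ be as in Corollary 1, and allow logarithms of $T$ to be hidden as well. By Theorem 3 and Appendix B, every optimistic learner has Bayesian regret $\gtrsim\min\{T,M\}$ under $\pi$. For $f(x)=x^2$ and $T=d^{7/3}$, this is nearly linear in $T$. The minimax regret at that horizon is $\lesssim d\sqrt T=d^{13/6}$ [LH21].

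After the burn-in, optimism attains the usual rate. Let $a^\circ$ be the output in Theorem 4, and thereafter play the point of $\mathbb C_t$ nearest to $a^\circ$. Apply Lemma 6 with horizon $\max\{T,\bar T\}$. Since $\theta^\star\in\mathbb C_t$, these actions and $\theta^\star$ have pairwise inner products above $0.9$, for a suitable sign of $\theta^\star$ if $f$ is even.

Let $\Sigma_t=I+\sum_sa_sa_s^\top$, summed over the earlier rounds of this phase. Then (2) gives $\|a_t-\theta^\star\|^2_{\Sigma_t}\le C\beta$. The regret in round $t$ is at most

$$C\langle a_t,a_t-\theta^\star\rangle\le C\sqrt\beta\,\|a_t\|_{\Sigma_t^{-1}}.$$

The elliptical potential bound $\sum_t\|a_t\|^2_{\Sigma_t^{-1}}\le2d\log(1+T)$ [APS11] now gives total regret $\lesssim\min\{T,M+d\sqrt T\}$, with probability $1-o(1)$.

### 4.2 Other confidence sets

The lower bound uses optimism only through $L_{t-1}(a_t)\le4\beta$. It therefore covers any confidence sets that lie in $\{L_{t-1}\le4\beta\}$ with high probability. This includes smaller or time-varying radii, and greedy least squares.

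### 4.3 Remaining questions

For even links our bounds match in the power case, but $N_1$ and $N_2$ need not agree in general. Theorem 2 is only a lower bound, and we have not determined the exact cost of Thompson sampling. Finally, we do not know how to find an admissible center in polynomial time.

## A Auxiliary lemmas

**Lemma 6.** *Let $T'\ge d$. For every learner, with probability at least $1-T'^{-2}$, we have $L_{t-1}(\widehat\theta_t)\le Cd\log T'$ for all $t\le T'$. If $\beta$ is at least four times this bound, the inclusions in (2) hold as well.*

*Proof.* By [RVR13, Proposition 2], least squares over a class bounded by $1$, with unit sub-Gaussian noise, satisfies the following with probability at least $1-2\delta$. For all $t$,

$$L_{t-1}(\widehat\theta_t)\le C\log(\mathcal N_\epsilon/\delta)+C\epsilon t\sqrt{\log(4t^2/\delta)},$$

where $\mathcal N_\epsilon$ is the sup-norm covering number of the class. Here $\mathcal N_\epsilon\le(C/\epsilon)^d$. Take $\epsilon=1/T'$ and $\delta=T'^{-2}/2$. The inclusions follow from the triangle inequality. ∎

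**Lemma 7.** *For $\beta\ge4\sqrt d$,*

$$N_1(\beta)\le N_2(\beta)\le C\sqrt d\,N_1(\infty)\le C\bar T/\sqrt d.$$

*Proof.* The first inequality follows from $h_1\ge h_2$, which also gives $\lambda_1\ge\lambda_2$. The last follows from $h_1\ge\phi(d^{-1/2})$.

For the middle inequality, first let $x\ge d^{-1/4}$. Then $\lambda_2\ge x$ and $h_2(x^2)\ge h_1(x^2)/2$. The term of $N_2$ at $x$ is therefore at most

$$4x^{-2}\cdot d^2x^4/h_1(x^2)^2\le4\sqrt d\,N_1(\infty).$$

If $x<d^{-1/4}$, then $h_2(xd^{-1/4})\ge\frac12d^{1/4}x\,\phi(d^{-1/2})$. So the tilt $d^{-1/4}$ satisfies (1), and the term is at most $4d^{3/2}/\phi(d^{-1/2})^2$. This is at most $C\sqrt d$ times the term of $N_1(\infty)$ at $d^{-1/2}$. ∎

## B Deferred proofs in Section 1

### B.1 Proof of Corollary 1

Let $\alpha$ equal $\rho^{-1/(4p)}$, $\rho^{-1/6}$ and $\rho^{-1/(4p-2)}$ in the three ranges of $p$. Since $\beta\ge d$, substitution gives

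$$\alpha\ge d^{-1/4},\qquad M\alpha^2\ge d^p,\qquad M\alpha^{4p}\le\beta,$$

with equality in the last relation unless $\alpha=1$.

*Upper bound.* For $x\in(0,1]$ and $\mu=\max\{x,\alpha\}$, we claim that

$$\sqrt M\,h_2(x\mu)\ge dx/2.\tag{10}$$

For $p\ge2$ we have $h_2(y)\ge yd^{1-p/2}$, and (10) follows from $M\alpha^2\ge d^p$. For $p\le2$ we have $h_2(y)\ge\frac12\min\{yd^{1-p/2},y^{p-1}\}$. The first term is handled in the same way. For the second,

$$(x\mu)^{p-1}\ge x\mu^{2p-3}\ge xd/\sqrt M,$$

using $\mu\le1$ if $p\le3/2$, and $M=d^2\alpha^{6-4p}$ otherwise.

For $x\le\alpha$, (10) yields $dx\,\alpha^{2p}\le2\sqrt\beta\,h_2(\alpha x)$. Replace $\alpha$ by $\alpha/Q$, with $Q=2\ell^{B/2}$. The left side shrinks by the factor $Q^{2p}$. The right side shrinks by at most $Q^p$, because $h_2(y)/y^p$ is nonincreasing. Hence $\lambda_2(x;\beta\ell^{-B})\ge\mu/Q$ for every $x$. By (10), $N_1(\beta\ell^{-B})\le N_2(\beta\ell^{-B})\lesssim M$.

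*Lower bound.* Taking $x=1$ gives $N_1\ge cd^2$, which settles $p\le3/2$. Otherwise take $x=\alpha$ if $p\le2$, and $x=1/(\alpha\sqrt d)$ if $p>2$. In both cases,

$$x\le\alpha,\qquad\alpha x\ge d^{-1/2},\qquad d^2x^2=M(\alpha x)^{2p-2}.$$

Suppose that $\lambda_1(x;\beta\ell^B)=Q\alpha$ with $Q>1$. Then $\alpha<1$, so $M\alpha^{4p}=\beta$, and (1) gives $Q^{2p}\le\ell^{B/2}(2Q)^{p-1}$. Thus in all cases $\lambda_1(x;\beta\ell^B)\lesssim\alpha$, and so $N_1(\beta\ell^B)\gtrsim M$. Theorem 1 completes the proof. ∎

### B.2 Proof of Corollary 2

The inequality follows from Theorem 1, Lemma 7 and (3). For $p\ge2$, Corollary 1 with a large radius gives $T^\star\lesssim d^p$. At $\beta\asymp d$ the ratio $T^\star_{\rm OFU}/T^\star$ is therefore $\gtrsim d^{(p-1)/(2p-1)}$. This exponent tends to $1/2$ as $p\to\infty$. ∎

## C Deferred proofs in Section 3

### C.1 Proof of Lemma 3

Drop the index $t$, let $\sigma=\sqrt{1-\|m\|^2}\ge\sqrt3/2$, and write $w^\perp=w-\Pi_jw$. Set $X=\langle a,\theta^\star\rangle$ and $X'=\langle a,\theta\rangle$, so that

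$$X=y+\sigma\langle u,\theta^\star\rangle,\qquad X'-X=b+\sigma\langle u,\theta-\theta^\star\rangle.$$

For a unit vector $e\in V_j^\perp$, the variable $\sqrt d\langle u,e\rangle$ is symmetric and $C$-sub-Gaussian. It has density at most $1$ and lies in $[1,2]$ with probability at least $c$.

(a) Let $Z=1+\sqrt d\,(|\langle u,\theta^\star\rangle|+|\langle u,\theta-\theta^\star\rangle|)$. Then

$$|X'-X|\le Z(|b|+d^{-1/2}),\qquad\max\{|X|,|X'|\}\le Z(|y|+|b|+d^{-1/2}).$$

Hence $|f(X')-f(X)|\le CZ^Ch_1(|y|+|b|)(|b|+d^{-1/2})$. The claim follows because $\mathbb EZ^{2C}$ is bounded.

(b) We have $0.01\le\langle\theta^\star-\theta,\theta^\star\rangle\le2/\ell+\|(\theta-\theta^\star)^\perp\|$, so $\|(\theta-\theta^\star)^\perp\|\ge c$. For even $f$, the same holds for $\theta+\theta^\star$.

By symmetry and the density bound, there is a constant $\kappa>0$ such that the following hold together with probability at least $1/4$:

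- $|X|\ge|y|+2\kappa/\sqrt d$;
- $|X'-X|\ge\kappa/\sqrt d$;
- for even $f$, also $|X'+X|\ge\kappa/\sqrt d$.

On this event, consider the interval between $X$ and $X'$, or between $|X|$ and $|X'|$ for even $f$. The link is monotone there. The interval contains a subinterval of length $\kappa/\sqrt d$ on which $|f'|\ge\phi(|y|+\kappa/\sqrt d)/K\ge c\,h_1(|y|)$. This proves (b).

(c) Let $U=\langle u,e_j\rangle$ and $z=\sigma\|(\theta^\star)^\perp\|\,|U|$. By rotational symmetry, $\mathbb E[ru]=\psi e_j$ with

$$\psi=\tfrac12\mathbb E\big[|U|\,(f(y+z)-f(y-z))\big].$$

Thus $|\psi|\le C\,\mathbb E[U^2\phi(|y|+|U|)]\le Ch_1(|y|)/d$.

For $y\ge0$, the difference $f(y+z)-f(y-z)$ is at least $cz\,\phi(y+z)$ if $f$ is increasing. If $f$ is even, it equals $f(y+z)-f(|y-z|)$, which is at least $c\min\{y,z\}\,\phi(y+z)$. Restricting the expectation to $\sqrt d\,|U|\in[1,2]$ gives $\psi\ge c\,h(y)/d$. ∎

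### C.2 Proof of Lemma 4

(a) A variable $Y\in[0,1]$ satisfies $\mathbb Ee^Y\le e^{2\mathbb EY}$ and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. For fixed $\theta$, take $Y=\Delta_t(\theta)^2/4$. Then $\exp((L_t-2\bar L_t)/4)$ and $\exp((\bar L_t-2L_t)/8)$ are supermartingales. Apply Ville's inequality and a union bound over a $1/\bar T$-net of the sphere, which has size at most $e^{Cd\ell}$. The bounds extend to all $\theta$ because $L_t$ and $\bar L_t$ are $Ct$-Lipschitz.

(b) For a fixed unit vector $w$, the variable $r_t\langle u_t,w\rangle$ has conditional sub-exponential norm at most $C/\sqrt d$. Membership in a group is decided before $u_t$ is drawn. By the martingale Bernstein inequality, the centered sum over the first $q$ members of a group has absolute value at most $C\ell\sqrt{q/d}$, except with probability $(d\bar T)^{-3}$.

Take a union bound over $q\le\bar T$, over the $O(\ell^3)$ groups in all epochs, and over $w$ equal to $\theta^\star$ or a coordinate vector. Summing over the at most $4\ell^2$ groups of an epoch gives the bounds on $\zeta_j$. The bound on $\xi_j$ is the usual tail bound for a spherical cap. ∎

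## D Suboptimality of Thompson sampling

We prove Theorem 2. Let $k=\sqrt d$ and $q=\lceil10\log\bar T\rceil\le k$.

**Lemma 8.** *There is $\epsilon=C\sqrt{\ell/d}$ such that every sub-probability measure $\mu$ with $\mathrm d\mu/\mathrm d\pi\le e^k$ satisfies $(\mu\otimes\mu)(|\langle\theta,\theta'\rangle|>\epsilon)\le\bar T^{-10}$.*

*Proof.* If $F$ is $Q$-Lipschitz, concentration on the sphere gives

$$\|F-\mathbb E_\pi F\|_{L^q(\mu)}\le\|F-\mathbb E_\pi F\|_{L^k(\mu)}\le e\,\|F-\mathbb E_\pi F\|_{L^k(\pi)}\le CQ\sqrt{k/d}.$$

Applied to linear functions, this shows that the seminorm $F(w)=\|\langle\cdot,w\rangle\|_{L^q(\mu)}$ is $C\sqrt{k/d}$-Lipschitz. By Jensen's inequality and Fubini's theorem, $\mathbb E_\pi F\le C\sqrt{q/d}$. Applying the display to this $F$ gives

$$\|\langle\theta,\theta'\rangle\|_{L^q(\mu\otimes\mu)}=\|F\|_{L^q(\mu)}\le C\sqrt{q/d}+Ck/d\le C\sqrt{\ell/d}.$$

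Markov's inequality finishes the proof. ∎

Let $\mu_t$ be the posterior after $t$ rounds. Call $\theta$ *heavy at time $t$* if $(\mathrm d\mu_t/\mathrm d\pi)(\theta)>e^k$. Let $\tau_1$ be the first time at which the heavy set has posterior mass above $\bar T^{-2}$. Let $\tau_2$ be the first time at which $\theta^\star$ is heavy. Each of the following events fails with probability $O(\bar T^{-9})$.

1. *For all $s\le T$, if neither $a_s$ nor $\theta^\star$ is heavy at time $s-1$, then $|\langle a_s,\theta^\star\rangle|\le\epsilon$.* Given the history, $a_s$ and $\theta^\star$ are independent draws from $\mu_{s-1}$. Apply Lemma 8 to its non-heavy part.

2. *At most nine rounds $s\le\min\{\tau_1,T\}$ have $a_s$ heavy at time $s-1$.* Each such round has conditional probability at most $\bar T^{-2}$. Ten of them occur with probability at most $T^{10}\bar T^{-20}$.

3. *For all $t\le T$, $\log\frac{\mathrm d\mu_t}{\mathrm d\pi}(\theta^\star)\le\sum_{s\le t}f_s^2+20\log\bar T$, where $f_s=f(\langle\theta^\star,a_s\rangle)$.* Let $P_0^t$ be the law of the history under pure-noise rewards, and $P_\pi^t$ its actual marginal law. Then
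$$\frac{\mathrm d\mu_t}{\mathrm d\pi}(\theta^\star)=e^{\sum_{s\le t}f_s^2}\cdot e^{\sum_{s\le t}(z_sf_s-f_s^2/2)}\cdot\frac{\mathrm dP_0^t}{\mathrm dP_\pi^t}.$$
Each of the last two factors is a mean-one martingale in its own filtration, so Ville's inequality applies.

Suppose that all three events hold and $\tau_2\le\min\{\tau_1,T\}$. Since $|f(z)|\le K\epsilon\phi(\epsilon)$ for $|z|\le\epsilon$,

$$k<TK^2\epsilon^2\phi(\epsilon)^2+9+20\log\bar T\le\ell^{C-B}\sqrt d+C\ell .$$

This is false for large $B$ and $d$. Hence $\mathbb P(\tau_2\le\min\{\tau_1,T\})=O(\bar T^{-9})$.

On $\{\tau_1\le T\}$, given the history up to $\tau_1$, the parameter $\theta^\star$ is heavy at time $\tau_1$ with probability above $\bar T^{-2}$. It follows that $\mathbb P(\tau_1\le T)=O(\bar T^{-7})$. Finally, the probability that any action up to time $\min\{\tau_1,T\}$ is heavy is at most $1/\bar T$.

So with probability $1-o(1)$, neither $\theta^\star$ nor any action is heavy up to time $T$. Event 1 then gives the theorem. ∎
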